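# Near-Optimal First- and Second-Order Bounds for Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $K$ arms, i.i.d. $d$-dimensional contexts and adversarial losses. For any context distribution that the learner can sample from, we give a polynomial-time algorithm with second-order regret $\tilde O(\sqrt{KdV_T}+Kd)$ and first-order regret $\tilde O(\sqrt{KdL_T^*}+Kd)$. Here $V_T$ is the cumulative second moment of the learner's losses and $L_T^*$ is the loss of the best policy. The bounds are optimal up to logarithmic factors, and they hold with high probability against an adaptive adversary. Earlier efficient algorithms had leading term $K\sqrt{dL_T^*}$ for log-concave contexts and $Kd\sqrt{L_T^*}$ in general. A second polynomial-time algorithm attains the optimal worst-case rate $\tilde O(\sqrt{KdT})$ against an oblivious adversary with no access to the context distribution.

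## 1 Introduction

A contextual bandit learner repeatedly sees a context, selects an arm and observes the loss of that arm only. It aims to do nearly as well as the best fixed map from contexts to arms. We work in the model of Neu and Olkhovskaya (2020), where contexts are i.i.d. and each arm's loss is a linear function of the context that an adversary may change in every round. When the context distribution is known, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{KdT})$.

Olkhovskaya, Mayo, van Erven, Neu and Wei (2023) gave the first bounds in this model that adapt to easy data. Building on Ito et al. (2020), they obtained $\tilde O(K\sqrt{dV_T})$ and $\tilde O(K\sqrt{dL_T^*})$ for a known log-concave context distribution. They conjectured that efficient algorithms do not need log-concavity. They also asked whether the extra factor $\sqrt K$ is necessary and whether high-probability bounds are possible. Kuroki et al. (2024) extended their method to best-of-both-worlds guarantees. Van Erven et al. (2025) removed log-concavity from the first-order bound, given a simulator of the contexts, at the larger rate $\tilde O(Kd\sqrt{L_T^*})$.

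A parallel line of work studies worst-case regret for general features of dimension $D$; the model above has $D=Kd$. With a simulator, Dai et al. (2023) achieve $\tilde O(\sqrt{DT\log K})$. Without one, Liu et al. (2023) obtain $\tilde O(D^2\sqrt T)$ in polynomial time and $\tilde O(D\sqrt T)$ in exponential time, and van Erven et al. (2025) obtain $\tilde O(\sqrt{D^3T\log K})$ in polynomial time. The June 2026 version of the last paper lists an efficient $\tilde O(\min\{D\sqrt T,\sqrt{DT\log K}\})$ bound without a simulator as open. Schneider and Zimmert (2023) had settled the case where all features are standard basis vectors.

**Main Contributions.** For an arbitrary context distribution with a simulator, we prove
$$R_T=\tilde O\big(\sqrt{KdV_T}+Kd\big)\qquad\text{and}\qquad R_T=\tilde O\big(\sqrt{KdL_T^*}+Kd\big),$$
together with high-probability versions and a matching lower bound. This answers the three questions of Olkhovskaya et al. recalled above. As in their work, $V_T$ may be centered at optimistic predictions. For general features the leading terms are $\tilde O(\sqrt{DV_T\log K})$ and $\tilde O(\sqrt{DL_T^*\log K})$. We also prove an efficient $\tilde O(\sqrt{DT\log K})$ bound without a simulator, which answers the question of van Erven et al. This last bound is not data-dependent.

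**Techniques.** The usual least-squares estimator has stability cost equal to the squared loss times a leverage score. Leverage is small only on average, and log-concavity was introduced to control its tail. We instead normalize the estimator by $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015), so that its local norm never exceeds the magnitude of the observed loss. This calls for a separate temperature for each context–arm pair. Our temperatures come from a single matrix that grows by rank-one updates, and a determinant argument shows that only $\tilde O(D)$ updates occur.

Several ingredients are borrowed. The context-by-context analysis is from Neu and Olkhovskaya (2020), and optimistic predictions are from Rakhlin and Sridharan (2013). Arm-dependent learning rates appear in Wei and Luo (2018), and context- and arm-dependent perturbation scales in Banihashem and Hajiaghayi (2026). Canceling deviations with negative regret terms follows Lee et al. (2020) and Zimmert and Lattimore (2022).

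Without a simulator we freeze the policy used for estimation during blocks of rounds, as Schneider and Zimmert (2023) do. Exchangeability then makes ridge regression nearly unbiased. We recover the cost of freezing with an online regression that chooses between two draws from the frozen policy.

**Outline.** Section 2 gives the setting and the lower bound, and Section 3 the algorithms and theorems. Section 4 derives the data-dependent bounds from four lemmas, and Section 5 discusses what remains open. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\Delta^K$ for the probability simplex, $\|z\|_M=\sqrt{z^\top Mz}$, and $\mathrm{clip}_c$ for projection onto $[-c,c]$. We use the convention $0/0=0$.

### 2.1 Setting

Let $K,T\ge2$ and let $\phi:\mathcal X\times[K]\to\mathbb R^D$ be a known feature map. In round $t$:

1. The environment chooses a hidden $\theta_t\in\mathbb R^D$, possibly depending on the past. The learner has a prediction $m_t$ of it, which may be $0$.
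2. A fresh context $X_t\sim\mathcal D$ is revealed.
3. The learner draws $A_t\sim\pi_t(\cdot|X_t)$ and observes $\ell_t(X_t,A_t)$, where $\ell_t(x,a)=\langle\phi(x,a),\theta_t\rangle$.

The model of Olkhovskaya et al. is the case $\phi(x,a)=e_a\otimes x$ with $x\in\mathbb R^d$ and $D=Kd$. We call it the *standard model*.

Let $\mathbb E_t$ condition on everything that precedes the draw of $X_t$, including $\theta_t$. For a policy $\pi$ and a function $f$, put
$$\mathbf E_\pi f(\phi)=\int\sum_a\pi(a|x)f(\phi(x,a))\,d\mathcal D(x).$$
The best fixed policy has loss $L_T^*=\min_\pi\mathbb E\sum_t\ell_t(X_t,\pi(X_t))$, and the expected regret is $R_T=\mathbb E\sum_t\ell_t(X_t,A_t)-L_T^*$. Our high-probability bounds compare with the best policy in hindsight:
$$\mathcal L_T^*=\int\min_a\sum_{t=1}^T\ell_t(x,a)\,d\mathcal D(x),\qquad \mathcal R_T=\sum_{t=1}^T\mathbf E_{\pi_t}\langle\phi,\theta_t\rangle-\mathcal L_T^*.$$
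Note that $\mathbb E\mathcal L_T^*\le L_T^*$, so $R_T\le\mathbb E\mathcal R_T$. With $\phi_t=\phi(X_t,A_t)$, define
$$\varepsilon_t=\langle\phi_t,\theta_t-m_t\rangle,\qquad \widehat V_t=\sum_{s\le t}\varepsilon_s^2,\qquad V_T=\mathbb E\widehat V_T .$$

**Assumptions.** After rescaling, $\|\phi(x,a)\|\le1$. Each $z\in\{\theta_t,m_t\}$ satisfies $\|z\|\le R$ for a known $R\ge1$, and $|\langle\phi(x,a),z\rangle|\le1$ for all $x,a$. We assume nothing about the shape or covariance of $\mathcal D$. Throughout, $\iota=\log(2DRT)>1$.

### 2.2 A Lower Bound

The following consequence of the multi-armed lower bound is proved in Appendix A.

**Proposition 2.1.** *Let $L$ be an integer with $Kd\le L\le T$. In the standard model with known $\mathcal D$, losses in $[0,1]$ and $m_t=0$, every learner has $R_T=\Omega(\sqrt{KdL})$ on some instance with $V_T,L_T^*\le L$. It also has $R_T=\Omega(Kd)$ on some instance with $L_T^*=0$.*

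## 3 First- and Second-Order Bounds

### 3.1 Algorithm Description

Fix $\delta\in(0,1)$ and set
$$\Lambda=\log(K/\delta)+8\iota,\qquad N=32D\iota\Lambda,\qquad\lambda=(4RT)^{-2}.$$
For a policy $\pi$ and a matrix $M\succ0$, let
$$F_\pi(M)=\mathbf E_\pi\frac{\phi\phi^\top}{\|\phi\|_M}+\lambda I .$$
We call $G\succ0$ a *Lewis matrix* for $\pi$ if
$$\big(1-\tfrac1{4T}\big)G^{-1}\preceq F_\pi(G)\preceq\big(1+\tfrac1{4T}\big)G^{-1}.\tag{1}$$
Section 3.3 shows that one exists and can be computed.

A matrix $H\succeq I$ defines the temperature $\tau_H(\phi)=\sqrt{1+\phi^\top H\phi}$. Together with a score function $S$ on features, it defines the policy
$$\pi[S,H](a|x)=\exp\Big(\Lambda+\frac{\nu(x)-S(\phi(x,a))}{\tau_H(\phi(x,a))}\Big),$$
where $\nu(x)$ is the unique number for which these probabilities sum to one.

**Algorithm 1 (LewisEW).** Start with $S_0=0$ and $H=H_0=I$. For $t=1,\dots,T$:

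1. Set $\beta_t=\sqrt{16+\widehat V_{t-1}/N}$ and $S_t'(\phi)=S_{t-1}(\phi)+\langle\phi,m_t\rangle$.
2. With $\pi=\pi[S_t',H]$ and $M=H/\beta_t^2$, do one of the following:
   - (i) certify that $F_\pi(M)\succeq2M^{-1}$ and go to step 3;
   - (ii) find $v$ with $v^\top H^{-1}v=1$ and $v^\top F_\pi(M)v\le4\beta_t^2$, *update* $H\leftarrow H+vv^\top/\Lambda$, and repeat step 2.
3. Set $\pi_t=\pi$, $H_t=H$ and $\tau_t=\tau_H$. Compute a Lewis matrix $G_t$ for $\pi_t$.
4. Observe $X_t$, play $A_t\sim\pi_t(\cdot|X_t)$, and form
$$\hat\theta_t=m_t+\varepsilon_t\frac{G_t\phi_t}{\|\phi_t\|_{G_t}}.$$
5. With $\xi_t(\phi)=\langle\phi,\hat\theta_t-m_t\rangle$, set $S_t=S_t'+\xi_t-\xi_t^2/\tau_t$.

If the inequality in (i) fails, a vector as in (ii) exists. The gap between the constants $2$ and $4$ leaves room for sampling error.

### 3.2 Results

**Theorem 3.1 (Second-Order).** *For every context distribution and every adaptive environment, with probability at least $1-\delta$, LewisEW satisfies*
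$$\mathcal R_T\le50\sqrt{N\widehat V_T}+135N .$$
*For $\delta=1/T$ it has $R_T=O(\sqrt{NV_T}+N)$. In the standard model this is $\tilde O(\sqrt{KdV_T}+Kd)$.*

The first-order bound needs no retuning. Let $\widehat L_T=\sum_t\ell_t(X_t,A_t)$ and $\widehat L_T^\pi=\sum_t\ell_t(X_t,\pi(X_t))$.

**Theorem 3.2 (First-Order).** *Suppose also that the losses lie in $[0,1]$ and $m_t=0$. For any fixed policy $\pi$, with probability at least $1-\delta$,*
$$\widehat L_T-\mathcal L_T^*=O\Big(\sqrt{N\mathcal L_T^*}+N\Big)\qquad\text{and}\qquad\widehat L_T-\widehat L_T^\pi=O\Big(\sqrt{N\widehat L_T^\pi}+N\Big).$$
*For $\delta=1/T$ we have $R_T=O(\sqrt{NL_T^*}+N)$. In the standard model this is $\tilde O(\sqrt{KdL_T^*}+Kd)$.*

### 3.3 Computational Efficiency

Given a simulator, LewisEW runs in time polynomial in $K,D,R,T$ and $\log(1/\delta)$. We use real arithmetic, and treat eigendecomposition and the monotone scalar equation for $\nu(x)$ as primitives.

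Scores can be evaluated from the stored triples $(m_s,\hat\theta_s,H_s)$. The distribution $\mathcal D$ enters only through $F_\pi(M)$, which we estimate by a sample average $\hat F$ over fresh contexts. Every $M$ used below satisfies $M\succeq I/\beta_t^2$, so the summands have norm at most $\beta_t\le\sqrt{12T}$. Since $F_\pi\succeq\lambda I$, Hoeffding's inequality gives any inverse-polynomial relative accuracy from polynomially many samples.

*Step 2.* Take $\frac23F_\pi\preceq\hat F\preceq\frac43F_\pi$. If $\hat F\succeq\frac83M^{-1}$, then (i) holds. Otherwise a violating direction, suitably normalized, satisfies (ii).

*Step 3.* We use the iteration of Cohen and Peng (2015). Consider the metric
$$\rho(M,M')=\min\{r:e^{-r}M\preceq M'\preceq e^rM\}.$$
If $\rho(M,M')=r$, then $\|\phi\|_M$ and $\|\phi\|_{M'}$ agree within a factor $e^{r/2}$. Hence $M\mapsto F_\pi(M)^{-1}$ contracts $\rho$ by a factor $1/2$.

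Iterate $M_{k+1}=\hat F(M_k)^{-1}$ from $M_0=I$, with $\rho(\hat F(M_k),F_\pi(M_k))\le\gamma=1/(48T)$. By induction, $M_k\succeq I/4$. The residual $r_k=\rho(M_k,F_\pi(M_k)^{-1})$ satisfies $r_0\le\log(1/\lambda)$ and $r_{k+1}\le\gamma+(r_k+\gamma)/2$. After $O(\iota)$ iterations $r_k\le1/(8T)$, which implies (1).

By Lemma 4.2, step 2 is executed at most $N+T$ times when the estimates are accurate, and we abort if this count is exceeded. Choose the sample sizes so that all estimates are accurate with probability $1-\delta/2$. On that event the run coincides with an ideal run in which steps 2 and 3 always return valid outputs. We analyze the ideal run, with failure probability $\delta/2$.

### 3.4 Unknown Context Distributions

Split time into blocks of length $n=1+\lfloor\sqrt{DT\iota/\log K}\rfloor$. In the next algorithm, sums over rounds are restricted to the current block.

**Algorithm 2 (BlockEW).** In block $j$, let $\sigma_j(a|x)\propto\exp\big(-\frac1{32}\sum_{i<j}f_i(\phi(x,a))\big)$. In each round $t$ of the block:

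1. Independently draw $a_t,a_t'\sim\sigma_j(\cdot|X_t)$ and a fair coin $c_t\in\{0,1\}$. Put $\varphi_t=\phi(X_t,a_t)$ and $\psi_t=\varphi_t-\phi(X_t,a_t')$.
2. Compute
$$g_t=\mathrm{clip}_1\Big(\psi_t^\top\Big(R^{-2}I+\sum_{s\le t}\psi_s\psi_s^\top\Big)^{-1}\sum_{s<t}\psi_sY_s\Big).$$
3. If $c_t=1$, play $a_t$. If $c_t=0$, play $a_t$ with probability $(1-g_t)/2$ and $a_t'$ otherwise. Set $Y_t=c_t\ell_t(X_t,A_t)$.

At the end of the block, set $\Sigma=(nR^2)^{-1}I+\sum_t\varphi_t\varphi_t^\top$ and
$$f_j(\phi)=\mathrm{clip}_2\Big(2\phi^\top\Sigma^{-1}\sum_t\varphi_tY_t\Big)-3\min\{1,\|\phi\|_{\Sigma^{-1}}^2\}.$$

**Theorem 3.3 (No Simulator).** *BlockEW uses only the observed contexts and runs in time $\mathrm{poly}(K,D,T)$. For every $\mathcal D$ and every fixed sequence $\theta_1,\dots,\theta_T$,*
$$R_T\le91\sqrt{DT\,\iota\log K}.$$

The proof is in Appendix D. When $K$ is very large, one can first thin each action set greedily to a $1/(RT)$-net of at most $(3RT)^D$ features. This adds at most $1$ to the regret and gives $\tilde O(\min\{D\sqrt T,\sqrt{DT\log K}\})$.

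## 4 Analysis

This section proves Theorems 3.1 and 3.2 from four lemmas, whose proofs are in Appendix C. The first takes the place of log-concavity.

**Lemma 4.1.** *For every $t$ and all $z,\phi\in\mathbb R^D$:*

- *(a) $\mathbf E_{\pi_t}\big[\langle\phi,z\rangle^2/\|\phi\|_{G_t}\big]\le2\|z\|_{G_t^{-1}}^2$ and $\mathbf E_{\pi_t}|\langle\phi,z\rangle|\le2\sqrt D\,\|z\|_{G_t^{-1}}$;*
- *(b) $\|\hat\theta_t-m_t\|_{G_t^{-1}}\le|\varepsilon_t|$ and $\|\mathbb E_t\hat\theta_t-\theta_t\|_{G_t^{-1}}\le2/T$;*
- *(c) $\beta_t\|\phi\|_{G_t}\le\tau_t(\phi)$.*

Since $|\varepsilon_t|\le2$ and $\beta_t\ge4$, the lemma gives, for every outcome of round $t$,
$$|\xi_t|\le\frac{\tau_t}2,\qquad\mathbf E_{\pi_t}\frac{\xi_t^2}{\tau_t}\le\frac{2\varepsilon_t^2}{\beta_t}.\tag{2}$$
This stability bound has no dimension factor. The dimension enters through the number of updates.

**Lemma 4.2.** *The matrix $H$ is updated at most $N$ times in total, and all temperatures are at most $\bar\tau=e^{6\iota}$.*

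By the choice of $\Lambda$,
$$4KT^2\bar\tau e^{-\Lambda}\le\delta.\tag{3}$$

For $s\in\mathbb R^K$ and $\tau\in[1,\infty)^K$, define the potential
$$\Phi(s,\tau)=\min_{p\in\Delta^K}\sum_ap_a\big(s_a+\tau_a(\log p_a-1-\Lambda)\big).\tag{4}$$
Let $\Psi(S,H)$ be its average over $x\sim\mathcal D$, with $s_a=S(\phi(x,a))$ and $\tau_a=\tau_H(\phi(x,a))$. The next two lemmas compare the final potential with the learner and with the best policy.

**Lemma 4.3.** *On every run, $\sum_t\mathbf E_{\pi_t}\langle\phi,\hat\theta_t\rangle\le\Psi(S_T,H_T)+49\sqrt{N\widehat V_T}+133N$.*

**Lemma 4.4.** *With probability at least $1-\delta/4$, $\Psi(S_T,H_T)\le\mathcal L_T^*+3$.*

**Proof of Theorem 3.1.** With $W_t=\mathbf E_{\pi_t}\xi_t$, we have
$$\mathcal R_T=\sum_t\mathbf E_{\pi_t}\langle\phi,\theta_t-\mathbb E_t\hat\theta_t\rangle+\sum_t(\mathbb E_tW_t-W_t)+\Big(\sum_t\mathbf E_{\pi_t}\langle\phi,\hat\theta_t\rangle-\mathcal L_T^*\Big).$$
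By Lemma 4.1(a,b), the first sum is at most $4\sqrt D$, and $|W_t|\le2\sqrt D|\varepsilon_t|\le4\sqrt D$. Lemma B.1(b) therefore bounds the second sum by $4\sqrt{D\Lambda\widehat V_T}+8\sqrt D\Lambda$, except with probability $Te^{-\Lambda}$. Lemmas 4.3 and 4.4 bound the last term. Adding these bounds and using $N\ge32D\Lambda$ proves the first claim. The second follows from $\mathcal R_T\le2T$ and Jensen's inequality. ∎

**Proof of Theorem 3.2.** Here $\widehat V_T\le\widehat L_T$. Apply Lemma B.1(b) to $\ell_t(X_t,A_t)$ and to $-\ell_t(X_t,\pi(X_t))$. This gives
$$\widehat L_T-\mathcal L_T^*\le\mathcal R_T+2\sqrt{\Lambda\widehat L_T}+2\Lambda\le51\sqrt{N\widehat L_T}+136N,$$
$$\mathcal L_T^*\le\sum_t\mathbb E_t\ell_t(X_t,\pi(X_t))\le\widehat L_T^\pi+2\sqrt{\Lambda\widehat L_T^\pi}+2\Lambda.$$
The total failure probability is at most $\delta/4+3Te^{-\Lambda}\le\delta/2$.

The first line implies $\widehat L_T\le2\mathcal L_T^*+O(N)$. Substituting this into its right-hand side proves the first claim, and the second line then gives the second claim. The bound on $R_T$ follows from Jensen's inequality and $\mathbb E\mathcal L_T^*\le L_T^*$. ∎

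## 5 Discussion

When contexts can be sampled, Theorems 3.1 and 3.2 and Proposition 2.1 determine the first- and second-order rates of the standard model up to logarithms. Theorem 3.3 does the same for the worst-case rate when they cannot.

We have not obtained both improvements at once. LewisEW needs accurate values of $F_\pi$, while BlockEW relies on an oblivious adversary and on a block length tuned to the worst case. Whether $\tilde O(\sqrt{KdV_T}+Kd)$ is attainable without a simulator remains open. We have also made no attempt to reduce the number of simulator calls, which is a large polynomial.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- K. Azoury, M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
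- K. Banihashem, M. Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- M. Cohen, R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Y. Dai, H. Luo, C.-Y. Wei, J. Zimmert (2023). Refined regret for adversarial MDPs with linear function approximation. *ICML*.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei (2025). An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*; arXiv:2508.11931, revised June 2026.
- W. Hoeffding (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22.
- S. Ito, S. Hirahara, T. Soma, Y. Yoshida (2020). Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*.
- Y. Kuroki, A. Rumi, T. Tsuchiya, F. Vitale, N. Cesa-Bianchi (2024). Best-of-both-worlds algorithms for linear contextual bandits. *AISTATS*.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang (2020). Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
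- D. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.
- H. Liu, C.-Y. Wei, J. Zimmert (2023). Bypassing the simulator: near-optimal adversarial linear contextual bandits. *NeurIPS*.
- G. Neu, J. Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.
- J. Olkhovskaya, J. Mayo, T. van Erven, G. Neu, C.-Y. Wei (2023). First- and second-order bounds for adversarial linear contextual bandits. arXiv:2305.00832.
- A. Rakhlin, K. Sridharan (2013). Online learning with predictable sequences. *COLT*.
- J. Schneider, J. Zimmert (2023). Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*.
- V. Vovk (2001). Competitive on-line statistics. *Int. Statist. Review* 69.
- C.-Y. Wei, H. Luo (2018). More adaptive algorithms for adversarial bandits. *COLT*.
- J. Zimmert, T. Lattimore (2022). Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.

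## A Proof of Proposition 2.1

Let $\mathcal D$ be uniform on $e_1,\dots,e_d$, and give each context an independent, uniformly random special arm. Put $k=\lfloor L/d\rfloor\ge K$. In the first $L$ rounds, draw independent Bernoulli losses with mean $\frac12-\frac14\sqrt{K/k}$ on special arms and $\frac12$ on the others. All later losses are zero, so $V_T,L_T^*\le L$.

Auer et al. (2002, proof of Theorem 5.1) show that on such a $K$-armed problem, any learner's expected excess loss over the special arm in $k$ pulls is $\Omega(\sqrt{Kk})$. Further pulls have nonnegative expected excess loss. Each context occurs at least $k$ times in the first $L$ rounds with probability at least $1/2$, independently of the losses. Summing over contexts gives average regret $\Omega(d\sqrt{Kk})=\Omega(\sqrt{KdL})$, so some fixed loss sequence attains it.

For the second claim, give special arms loss $0$ and all other arms loss $1$. The first $K$ visits to a context then cost at least $(K-1)/2$ in expectation. ∎

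## B Auxiliary Lemmas

**Lemma B.1.** *Let $z_t$ and $W_t$ be determined by the end of round $t$.*

- *(a) If $|z_t|\le1/2$, then $\mathbb P\big[\sum_{t=s}^T(z_t-z_t^2-\mathbb E_tz_t)>\Lambda\big]\le e^{-\Lambda}$ for each fixed $s$.*
- *(b) If $|W_t|\le b$, then $\sum_t(W_t-\mathbb E_tW_t)\le2\sqrt{\Lambda\sum_tW_t^2}+2b\Lambda$ with probability at least $1-Te^{-\Lambda}$.*

*Proof.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence $\mathbb E_te^{z_t-z_t^2-\mathbb E_tz_t}\le1$, and (a) follows from Markov's inequality.

For (b), apply (a) to $z_t=W_t/(2bj)$ for every $j\in[T]$. With $Q=\sum_tW_t^2$, the sum is then at most $Q/(2bj)+2bj\Lambda$ for all these $j$. Take $j=\max\{1,\lceil\sqrt{Q/\Lambda}/(2b)\rceil\}\le T$. ∎

**Lemma B.2.** *The minimizer in (4) is $p_a=\exp(\Lambda+(\nu-s_a)/\tau_a)$, where $\nu$ normalizes $p$. Moreover:*

- *(a) $\Phi(s,\tau)\le s_a-(1+\Lambda)\tau_a$ for every $a$;*
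- *(b) $\Phi(s,\tau)\ge\Phi(s-g,\tau)+\langle p,g\rangle$ for every $g\in\mathbb R^K$;*
- *(c) if $|\xi_a|\le\tau_a/2$ for all $a$, then $\Phi(s+\xi-\xi^2/\tau,\tau)\ge\Phi(s,\tau)+\sum_ap_a(\xi_a-4\xi_a^2/\tau_a)$;*
- *(d) if $\tau_a\le\tau_a'\le(1+1/\Lambda)\tau_a$ for all $a$, then $\Phi(s,\tau')\ge\Phi(s,\tau)-16\Lambda\sum_a(p_a+e^{-\Lambda})(\tau_a'-\tau_a)$.*

*Proof.* We have $e^u\ge p(1+u-\log p)$, with equality when $p=e^u$. Applying this to each coordinate identifies the minimizer and shows that
$$\Phi(s,\tau)=\max_{\nu}\Big\{\nu-\sum_a\tau_a\exp\Big(\Lambda+\frac{\nu-s_a}{\tau_a}\Big)\Big\},\tag{5}$$
with the maximum attained at the normalizing $\nu$. Part (a) follows by inserting a vertex into (4), and part (b) by inserting $p$ into (4) for $s-g$. For (c) and (d) we keep the old $\nu$ in (5).

(c) Put $z_a=\xi_a/\tau_a$. The potential increases by at least $\sum_ap_a\tau_a(1-e^{-z_a+z_a^2})$. Since $e^y\le1+y+y^2$ for $y\le1$, and $|z_a-z_a^2|\le\frac32|z_a|$, each bracket is at least $z_a-4z_a^2$.

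(d) Fix $a$, and put $c=s_a-\nu=\tau_a(\Lambda+\log(1/p_a))\ge0$ and $q(r)=e^{\Lambda-c/r}$. Using $1+\log y\le y$ at $y=e^{-\Lambda}/q$,
$$\frac{d}{dr}\big(rq(r)\big)=q\big(1+\Lambda+\log(1/q)\big)\le2\Lambda q+e^{-\Lambda}.$$
For $r\in[\tau_a,\tau_a']$ we have $1/r\ge(1-1/\Lambda)/\tau_a$, and so
$$q(r)\le e\,p_a^{1-1/\Lambda}\le e^2\max\{p_a,e^{-\Lambda}\}.$$
The derivative is therefore at most $16\Lambda(p_a+e^{-\Lambda})$. Integrate over $r$ and sum over $a$. ∎

## C Proofs of the Lemmas for Theorem 3.1

**Proof of Lemma 4.1.** Write $G=G_t$ and $F=F_{\pi_t}$.

(a) The first inequality follows from $F(G)\preceq2G^{-1}$. Also $\mathbf E_{\pi_t}\|\phi\|_G\le\mathrm{tr}(GF(G))\le2D$. Cauchy–Schwarz combines these into the second inequality.

(b) The first inequality holds because $\|G\phi_t\|_{G^{-1}}=\|\phi_t\|_G$. For the second, let $z=\theta_t-m_t$ and $s=\|z\|_{G^{-1}}$. Then
$$\mathbb E_t\hat\theta_t-\theta_t=G\big(F(G)-G^{-1}\big)z-\lambda Gz.$$
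By (1), the first term has $G^{-1}$-norm at most $s/(4T)$. Since $G\preceq2I/\lambda$, the second has $G^{-1}$-norm $\lambda\|z\|_G\le2R\sqrt{2\lambda}\le1/T$. Finally, $|\langle\phi,z\rangle|\le\min\{2,s\|\phi\|_G\}$ for every feature $\phi$, so
$$\tfrac78s^2\le z^\top F(G)z\le2s+4\lambda R^2\le2s+\tfrac1{16}.$$
Hence $s\le3$, and the claim follows.

(c) The matrix $M=H_t/\beta_t^2$ satisfies $F(M)\succeq2M^{-1}$. Let $r$ be the least number with $G\preceq rM$. If $r>1$, then
$$2G^{-1}\succeq F(G)\succeq r^{-1/2}F(M)\succeq2r^{-1/2}M^{-1}.$$
This gives $G\preceq\sqrt rM$, contradicting the minimality of $r$. So $G\preceq M$, and $\beta_t\|\phi\|_G\le\|\phi\|_{H_t}\le\tau_t(\phi)$. ∎

**Proof of Lemma 4.2.** An update vector satisfies $\lambda\|v\|^2\le4\beta_t^2\le48T$, so $\|v\|^2\le768R^2T^3\le e^{8\iota}/4$. Each update multiplies $\det H$ by $1+1/\Lambda$. After $j$ updates, with $s=j/(D\Lambda)$, the AM–GM inequality gives
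$$e^{s/2}\le(\det H)^{1/D}\le\frac{\mathrm{tr}\,H}{D}\le1+\frac s4e^{8\iota}\le e^{8\iota+s/4}.$$
Thus $s\le32\iota$, which means $j\le N$. Moreover $\tau_H^2\le1+\mathrm{tr}\,H\le1+D(1+8\iota e^{8\iota})\le e^{12\iota}$. ∎

**Proof of Lemma 4.3.** Let $j_t$ be the number of updates in round $t$. We follow $\Psi$ through the three changes made in that round.

*Adding the prediction.* By Lemma B.2(b), passing from $S_{t-1}$ to $S_t'$ increases $\Psi$ by at least $\mathbf E_\pi\langle\phi,m_t\rangle$, where $\pi=\pi[S_t',H_{t-1}]$. If $j_t=0$ then $\pi=\pi_t$. In every case, therefore, the increase is at least $\mathbf E_{\pi_t}\langle\phi,m_t\rangle-2j_t$.

*Updating $H$.* Let $\pi,H,\tau$ be the values before an update and $\tau'$ the new temperature. Since $|\langle\phi,v\rangle|\le\|\phi\|_H\le\tau$,
$$0\le\tau'-\tau\le\frac{\langle\phi,v\rangle^2}{2\Lambda\tau}\le\frac\tau{2\Lambda}.$$
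Condition (ii) gives $\mathbf E_\pi[\langle\phi,v\rangle^2/\|\phi\|_H]\le4\beta_t$. By Lemma B.2(d) and (3), the update decreases $\Psi$ by at most
$$8\,\mathbf E_\pi\frac{\langle\phi,v\rangle^2}{\tau}+8K\bar\tau e^{-\Lambda}\le32\beta_t+1.$$

*Adding the estimate.* By Lemma B.2(c) and (2), passing from $S_t'$ to $S_t$ increases $\Psi$ by at least $\mathbf E_{\pi_t}\xi_t-8\varepsilon_t^2/\beta_t$.

Sum over $t$, and use $\sum_tj_t\le N$ and $4\le\beta_t\le\beta_T$:
$$\sum_t\mathbf E_{\pi_t}\langle\phi,\hat\theta_t\rangle\le\Psi(S_T,H_T)-\Psi(0,I)+8\sum_t\frac{\varepsilon_t^2}{\beta_t}+33N\beta_T.$$
From (4), $-\Psi(0,I)\le\sqrt2(\log K+1+\Lambda)\le N$. Since $N\beta_t^2\ge\widehat V_t$, we have $\sum_t\varepsilon_t^2/\beta_t\le2\sqrt{N\widehat V_T}$. Finally $N\beta_T\le4N+\sqrt{N\widehat V_T}$. ∎

**Proof of Lemma 4.4.** Fix $\phi=\phi(x,a)$. Put $z_t=\xi_t(\phi)/\tau_t(\phi)$ and $\zeta_t=z_t-z_t^2-\mathbb E_tz_t$. Call $x$ *good* if $\sum_{t=s}^T\zeta_t\le\Lambda$ for all $a\in[K]$ and $s\in[T]$.

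By (2) and Lemma B.1(a), each fixed $x$ is bad with probability at most $KTe^{-\Lambda}$. By Fubini's theorem, Markov's inequality and (3), with probability at least $1-\delta/4$ the bad contexts have $\mathcal D$-measure at most $1/(T\bar\tau)$.

Let $x$ be good. The temperatures $\tau_t=\tau_t(\phi)$ are nondecreasing. With the convention $\tau_0=0$, summation by parts gives
$$S_T(\phi)-\sum_t\langle\phi,\mathbb E_t\hat\theta_t\rangle=\sum_t\tau_t\zeta_t=\sum_s(\tau_s-\tau_{s-1})\sum_{t\ge s}\zeta_t\le\Lambda\tau_T.$$
Lemma 4.1(b,c) gives $\sum_t|\langle\phi,\mathbb E_t\hat\theta_t-\theta_t\rangle|\le\tau_T$. Hence $S_T(\phi)-(1+\Lambda)\tau_T\le\sum_t\ell_t(x,a)$ for every $a$. By Lemma B.2(a), the final potential at $x$ is at most $\min_a\sum_t\ell_t(x,a)$.

At a bad context, $S_T(\phi)\le T(1+\bar\tau/2)$, so the potential exceeds this minimum by at most $3T\bar\tau$. Integrating over $x$ proves the lemma. ∎

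## D Proof of Theorem 3.3

If $n=1$ or $n>T$, the claimed bound exceeds $2T$. So assume $2\le n\le T$.

For a complete block $j$, let $\bar\theta_j$ be the average of its loss vectors, and let $\bar\ell_j(\phi)=\langle\phi,\bar\theta_j\rangle$. Define
$$C_j=\int\mathrm{Cov}_{a\sim\sigma_j(\cdot|x)}\big(\phi(x,a)\big)\,d\mathcal D(x),\qquad v_j=\bar\theta_j^\top C_j\bar\theta_j.$$
In the next two lemmas we condition on all earlier blocks and drop the index $j$. The tuples $(X_t,a_t,a_t',c_t)$ in the block are then i.i.d.

**Lemma D.1.** *$\mathbb E\sum_t\ell_t(X_t,A_t)\le n\,\mathbf E_\sigma\bar\ell-nv/16+2D\iota$.*

*Proof.* Swapping $a_t$ and $a_t'$ changes the sign of $g_t$, so $\mathbb E[g_t\ell_t(X_t,a_t')]=-\mathbb E[g_t\ell_t(X_t,a_t)]$. Since $c_t$ is independent of $(g_t,X_t,a_t,a_t')$,
$$\mathbb E\,\ell_t(X_t,A_t)=\mathbf E_\sigma\langle\phi,\theta_t\rangle-\tfrac12\mathbb E[g_t\ell_t(X_t,a_t)]=\mathbf E_\sigma\langle\phi,\theta_t\rangle-\mathbb E[g_tY_t].$$

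Before clipping, $g_t$ is the forecaster of Vovk (2001) and Azoury and Warmuth (2001). For any $n$ examples with $\|\psi_t\|\le2$ and $|Y_t|\le1$, and any $z$, their bound is
$$\sum_t(g_t-Y_t)^2-\sum_t(\langle\psi_t,z\rangle-Y_t)^2\le\frac{\|z\|^2}{R^2}+D\log\Big(1+\frac{4nR^2}D\Big).$$
Clipping can only reduce the left side. For $z=\bar\theta/4$ the right side is at most $3D\iota$. Expanding the squares and dropping $g_t^2$ gives
$$2\sum_tg_tY_t\ge\sum_t\big(2\langle\psi_t,z\rangle Y_t-\langle\psi_t,z\rangle^2\big)-3D\iota.$$
We have $\mathbb E[\psi_tY_t]=C\theta_t/2$ and $\mathbb E[\psi_t\psi_t^\top]=2C$. The sum on the right therefore has mean $n(z^\top C\bar\theta-2z^\top Cz)=nv/8$. ∎

**Lemma D.2.** *For a feature $\phi$, let $h(\phi)=\mathbb E\min\{1,\|\phi\|_{\Sigma^{-1}}^2\}$. Then*
$$-6h(\phi)-\tfrac1n\le\mathbb Ef(\phi)-\bar\ell(\phi)\le\tfrac1n,\qquad\mathbb E\big(f(\phi)-\bar\ell(\phi)\big)^2\le36h(\phi),\qquad\mathbf E_\sigma h\le\frac{2D}n.$$

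*Proof.* Condition on the multiset $\{u_1,\dots,u_n\}$ of the vectors $\varphi_t$. This fixes $\Sigma$ and $q=\|\phi\|_{\Sigma^{-1}}^2$. We may write $\varphi_t=u_{\varrho(t)}$ for a uniform permutation $\varrho$ that is independent of the coins. The quantity being clipped in $f(\phi)$ is
$$Z=\sum_t2c_tb_{t,\varrho(t)},\qquad b_{t,i}=w_i\langle u_i,\theta_t\rangle,\qquad w_i=\phi^\top\Sigma^{-1}u_i,$$
and $\sum_iw_i^2\le q$. Its conditional mean is
$$\frac1n\sum_{t,i}b_{t,i}=\bar\ell(\phi)-\frac{\phi^\top\Sigma^{-1}\bar\theta}{nR^2},$$
which is within $\sqrt{q/n}$ of $\bar\ell=\bar\ell(\phi)$.

The coins contribute at most $q$ to the variance of $Z$. For the permutation, Hoeffding (1951) gives
$$\mathrm{Var}\sum_tb_{t,\varrho(t)}=\frac1{n-1}\sum_{t,i}\tilde b_{t,i}^2,$$
where $\tilde b$ is $b$ with its rows and columns centered. Centering is an orthogonal projection, so this is at most $nq/(n-1)\le2q$. Thus $(Z-\bar\ell)^2$ has conditional mean at most $4q$.

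Since $|\bar\ell|\le1$,
$$|\mathrm{clip}_2Z-Z|\le(|Z-\bar\ell|-1)_+\le\tfrac14(Z-\bar\ell)^2,\qquad|\mathrm{clip}_2Z-\bar\ell|\le\min\{3,|Z-\bar\ell|\}.$$
Put $\bar q=\min\{1,q\}$. It follows that $\mathrm{clip}_2Z-\bar\ell$ has conditional mean of absolute value at most $3\bar q+1/n$, and conditional second moment at most $9\bar q$. Subtracting $3\bar q$ and averaging over the multiset proves the first two claims.

For the third claim, note that
$$\bar q\le\frac{2q}{1+q}=2\phi^\top(\Sigma+\phi\phi^\top)^{-1}\phi.$$
When $\phi$ is an independent copy of $\varphi_t$, this quadratic form is one of $n+1$ exchangeable leverage scores whose sum is at most $D$. ∎

**Proof of the theorem.** There are $J=\lfloor T/n\rfloor$ complete blocks. Fix $x$ and regard $f_j$ and $\sigma_j$ as vectors indexed by arms. Since $f_j\in[-5,2]$, for $\eta=1/32$ the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\log\sum_a\sigma_j(a)e^{-\eta f_j(a)}\le-\eta\langle\sigma_j,f_j\rangle+\eta^2\mathrm{Var}_{\sigma_j}(f_j).$$
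Summed over $j$, the left sides telescope to $\log\big(\frac1K\sum_ae^{-\eta\sum_jf_j(a)}\big)$. So for every arm $a$,
$$\sum_j\big(\langle\sigma_j,f_j\rangle-f_j(a)\big)\le32\log K+\frac1{16}\sum_j\Big(\mathrm{Var}_{\sigma_j}(\bar\ell_j)+\big\langle\sigma_j,(f_j-\bar\ell_j)^2\big\rangle\Big).$$
Take $a=\pi^*(x)$ for the best fixed policy $\pi^*$, integrate over $x$, and apply Lemma D.2:
$$\sum_j\mathbb E\big[\mathbf E_{\sigma_j}\bar\ell_j-\mathbf E_{\pi^*}\bar\ell_j\big]\le32\log K+\frac1{16}\sum_j\mathbb Ev_j+\frac{19JD}n.$$
Multiply by $n$ and add the bound of Lemma D.1 for each block. The terms in $v_j$ cancel. The incomplete last block contributes at most $2n$, so
$$R_T\le32n\log K+19JD+2JD\iota+2n\le35n\log K+\frac{21DT\iota}n.$$
Finally, $n$ lies between $\sqrt{DT\iota/\log K}$ and twice that number, which gives $R_T\le91\sqrt{DT\iota\log K}$. ∎
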